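# Policy Gradient Flow with Pole–Zero Cancellation for SISO LQG Control: Global Convergence for Generic Weights or Doubled Controller Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Policy gradient methods are well understood for state feedback, but their analysis for linear quadratic Gaussian (LQG) control is obstructed by a cost that is not coercive. Keivan, Seiler, Dullerud and Hu overcame this obstacle for one first-order example. We treat single-input single-output (SISO) plants of any order $n$, stable or not, using the Euclidean gradient flow of the unregularized cost over controllers of order $N$ in controllable canonical form. This flow can reach the stability boundary in finite time only if the numerator and denominator of the controller acquire a common factor. We then replace the factor by a stable one, which preserves the transfer function. Suppose that $N\ge 2n$, or that $N\ge n$ and the weights avoid a proper algebraic set. We prove that, from every stabilizing initial controller, only finitely many replacements occur and the cost converges exponentially to the global optimum. The proof rests on a gradient dominance inequality that holds up to the stability boundary. For $n=N=1$, no weights are excluded, and we give an explicit condition under which no replacement occurs.

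## I. INTRODUCTION

Direct policy search has a mature convergence theory for the linear quadratic regulator (LQR), whose cost is coercive and gradient dominated [1]–[3]. The LQG cost is not coercive, and in state-space coordinates it has suboptimal stationary points [4]. Much is now known about its landscape. Minimal stationary points, and more generally nondegenerate ones, are globally optimal [4], [5]. Zheng and Tang [6] recently proved that every full-order local minimum is global. These results do not control trajectories that approach the stability boundary or infinity. Indeed, Liu [7] showed that even LQR gradient flows can hit the boundary in finite time when the covariance is singular.

Convergence guarantees under partial observation have mostly been obtained in modified settings. They include regularized search for output estimation [8] and gradient descent in an infinite-dimensional Youla space [9]. With input-output histories, one obtains approximate stationarity [10], or near-optimality within a model-dependent policy subspace under a reachability condition [11]. The domain of attraction of gradient descent for $\mathcal H_2$ controller tuning was studied in [12]. The controllable canonical form was tested numerically in [4]. The result closest to ours is due to Keivan, Seiler, Dullerud and Hu [13]. They proved that the gradient flow in this form converges globally for the scalar problem $A=-1$, $B=C=Q=R=W=V=1$, without a rate.

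We extend their theorem to SISO plants of arbitrary order $n$. The flow alone can lose stability, even after a change of input units in their example. We therefore continue it by exact pole–zero cancellation whenever it reaches the boundary. With this continuation, we prove exponential convergence from every stabilizing controller. This holds at full order for generic weights $(Q,W)$, and at any order $N\ge2n$ for all weights. No penalty, randomization or special initialization is used. No cancellation occurs in the example of [13], so that theorem is a special case.

Several earlier ideas enter the proofs. The residue argument for stationary points follows system identification [14], [15]. Lowering the degree at the stability boundary appears in rational approximation [16]. The ratio variable in our first-order analysis is used in the same way in [7]. The main new step is to determine what happens when the gradient tends to zero along a sequence approaching the boundary or infinity, with closed-loop poles of any multiplicity.

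## II. BACKGROUND AND PROBLEM FORMULATION

### A. Background: Policy Optimization for LQG

The plant and the cost are
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad J=\lim_{T\to\infty}\frac1T\,\mathbb E\int_0^T(x^\top Qx+Ru^2)\,dt .$$
Here $x\in\mathbb R^n$, while $u$ and $y$ are scalars. The noises $w,v$ are independent, white and Gaussian, with intensities $W\succeq0$ and $V>0$. We take $Q\succeq0$ and $R>0$. Throughout, $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.

Write $C(sI-A)^{-1}B=b/a$ with $a=\det(sI-A)$, so that $a$ and $b$ are coprime. Let $K$ and $L$ be the LQR and Kalman gains. The optimal cost $J^*$ is attained by $u=-(q^*/p^*)y$ [17], where
$$p^*=\det(sI-A+BK+LC),\qquad q^*/p^*=K(sI-A+BK+LC)^{-1}L .$$
The polynomials $p^*,q^*$ need not be coprime. The optimal closed-loop polynomial
$$\Delta=ap^*+bq^*=\det(sI-A+BK)\det(sI-A+LC)$$
is Hurwitz.

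### B. Problem Statement: SISO Plants of Arbitrary Order

Fix $N\ge n$. A policy is a pair $\theta=(p,q)$ with
$$p=s^N+\sum_{i<N}p_is^i,\qquad q=\sum_{i<N}q_is^i,\qquad u=-\frac qp\,y .$$
It is realized with $A_K$ the companion matrix of $p$, $B_K=(0,\dots,0,1)^\top$ and $C_K=-(q_0,\dots,q_{N-1})$. The feasible set is
$$\mathcal K_N=\{\theta:\ \chi:=ap+bq\text{ is Hurwitz}\}.$$
We write $\|\theta\|$ for the Euclidean norm of all coefficients, including the leading $1$. The gradient $\nabla$ and the pairing $\langle\theta,\nabla J\rangle$ involve only the $2N$ free coefficients. We study
$$\dot\theta=-\nabla J(\theta).\tag{1}$$
For $n=N=1$, this is the flow of [13].

**Cancellation rule.** Suppose that (1) reaches $\partial\mathcal K_N$ at a finite time $T$. Let $\lambda$ be the largest monic common factor of $p(T^-)$ and $q(T^-)$ whose zeros lie on the imaginary axis. Continue (1) from
$$\theta(T)=\frac{(s+1)^{\deg\lambda}}{\lambda}\,\theta(T^-).\tag{2}$$
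This operation uses only the controller and preserves $q/p$. Lemma 7 shows that it always produces a feasible policy.

## III. OPTIMIZATION LANDSCAPE

This section proves a gradient dominance inequality on entire sublevel sets, which need not be compact. Put $r=p^*q-q^*p$. Both $\chi$ and $r$ are linear in $\theta$, and we write $\delta\chi,\delta r$ for their values at a direction $\delta=(\delta p,\delta q)$. Direct expansion gives
$$\Delta p=p^*\chi-br,\qquad \Delta q=q^*\chi+ar,\tag{3}$$
$$\chi\,\delta r-r\,\delta\chi=\Delta\,(p\,\delta q-q\,\delta p).\tag{4}$$

**Lemma 1 (Cost gap).** On $\mathcal K_N$, we have $J-J^*=RV\|r/\chi\|_{\mathcal H_2}^2$.

*Proof:* Let $\hat x=(sI-A+LC)^{-1}(Bu+Ly)$ be the Kalman estimate. By the standard separation argument [17], [18], the innovation $\nu=y-C\hat x$ is white with intensity $V$, and $J-J^*=R\,\mathbb E(u+K\hat x)^2$ in steady state. With $g=\det(sI-A+LC)$, we have
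$$g\nu=ay-bu,\qquad g(u+K\hat x)=p^*u+q^*y .$$
Since $pu+qy=0$, it follows that $y=(pg/\chi)\nu$ and $u=-(qg/\chi)\nu$. Hence $u+K\hat x=-(r/\chi)\nu$. ■

To treat the imaginary axis and infinity together, we pass to the unit disc. Let $\mathcal P_d$ be the real polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$. A member of degree $d-j$ is regarded as having $j$ zeros at infinity. We assign the following nominal degrees.

| $p$ | $q$ | $a,\ p^*$ | $b$ | $q^*$ | $\Delta$ | $\chi$ | $r$ |
|---|---|---|---|---|---|---|---|
| $N$ | $N-1$ | $n$ | $n+1$ | $n-1$ | $2n$ | $n+N$ | $n+N-1$ |

Replace each $f\in\mathcal P_d$ by $f(s)/(1+s)^d$, which is a member of $\mathcal P_d$ in the variable $z=(1-s)/(1+s)$. We keep the same letters, and the identities above remain valid. *For the rest of this section, polynomials are in $z$ unless stated otherwise.*

The coefficient of $s^d$ becomes the value at $z=-1$. Thus $a(-1)=1$, $(1+z)^2$ divides $b$, and $\chi(-1)=p(-1)$. The imaginary axis becomes $\mathbb T\setminus\{-1\}$, where $\mathbb T$ is the unit circle. Hurwitz polynomials of full degree become *stable* polynomials, meaning that they have no zero in $|z|\le1$. We use the notation
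$$\tilde f(z)=f(1/z),\qquad f^\sharp=z^d\tilde f\quad(f\in\mathcal P_d),\qquad dm=\frac{dz}{2\pi iz}.$$

Let $\mathcal C$ be the open cone of pairs in $\mathcal P_N\times\mathcal P_{N-1}$ for which $\chi$ is stable. It consists of the nonzero multiples of feasible policies. On $\mathcal C$, define
$$G=r/\chi,\qquad F(\theta)=\oint_{\mathbb T}|G|^2\,dm .$$
Then $F$ is invariant under scaling, and Lemma 1 reads $J-J^*=RVF/2$. Also
$$\|r\|=O(\|\chi\|\sqrt F).\tag{5}$$

**Lemma 2 (Non-coerciveness).** Let $\theta_k\in\mathcal C$ converge to $\theta\ne0$, with $F(\theta_k)$ bounded. Then $\chi=\lambda e$, where $e$ is stable and $\lambda$ is monic with all its zeros on $\mathbb T$. Moreover, $\lambda$ divides $r$, $p$ and $q$, and $\oint_{\mathbb T}|G|^2dm\le\liminf F(\theta_k)$.

*Proof:* If $\chi=0$, then $r=0$ by (5), and (3) gives $\theta=0$. So $\chi\neq0$, and by continuity of zeros it has none in $|z|<1$. Fatou's lemma gives the integral bound. Hence $G$ has no pole on $\mathbb T$, and $\lambda\mid r$. Since $\Delta$ is stable, (3) gives $\lambda\mid p$ and $\lambda\mid q$. ■

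Next we express the gradient in a form that has a limit at such points. Suppose that $\theta_k\in\mathcal C$ converges to $\theta$, with $\chi=\lambda e$ as above, and put $\ell=\deg\lambda$. Choose $\rho\in(0,1)$ such that $e$ has no zero in $|z|\le1/\rho$. Let $\Omega=\{\rho\le|z|\le1/\rho\}$, with positively oriented boundary $\Gamma$. We write $\oint_\rho$ for the counterclockwise integral over $|z|=\rho$.

For large $k$, factor $\chi_k=\lambda_ke_k$, where $\lambda_k\to\lambda$ is monic of degree $\ell$ and $e_k\to e$. The zeros of $\lambda_k^\sharp$ lie in $\rho<|z|<1$. Let $Y_k\in\mathcal P_{\ell-1}$ interpolate $G_k$ at these zeros, with multiplicity, and put $Z_k=G_k-Y_k$.

**Lemma 3 (Cost and gradient near the boundary).** For large $k$,
$$F(\theta_k)=\oint_\rho\tilde G_kG_k\,dm+\oint_\Gamma\tilde Z_kG_k\,dm,\tag{6}$$
$$\tfrac12\,dF(\theta_k)[\delta]=\oint_\rho\frac{\tilde G_k(\delta r-G_k\delta\chi)}{\chi_k}\,dm+\oint_\Gamma\frac{\tilde Z_k(\delta r-Y_k\delta\chi)}{\chi_k}\,dm.\tag{7}$$
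If $\lambda_k\mid\delta\chi$, then $Y_k\delta\chi$ may be replaced by $G_k\delta\chi$ in (7).

*Proof:* Both left sides have the form $\oint_{\mathbb T}\tilde G_kH/\chi_k\,dm$, with $H=r_k$ or $H=\delta r-G_k\delta\chi$. Moving the contour to $|z|=\rho$ collects residues at the zeros of $\lambda_k^\sharp$. These residues are unchanged if $\tilde G_k$ is replaced by $\tilde Z_k$. They are also unchanged if $G_k\delta\chi$ is replaced by $Y_k\delta\chi$, because the two agree modulo $\lambda_k^\sharp$.

By construction, $\tilde Z_k$ vanishes at the zeros of $\lambda_k$, with multiplicity. So the only poles of $\tilde Z_k/\chi_k$ in $\Omega$ are at zeros of $\lambda_k^\sharp$. The sum of the residues is therefore the integral over $\Gamma$ whenever the remaining factor is analytic on $\Omega$. This holds for $r_k$ and for $\delta r-Y_k\delta\chi$. It holds for $\delta r-G_k\delta\chi$ if $\lambda_k\mid\delta\chi$. ■

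On both contours $1/\chi_k$ converges uniformly. Thus any singular behavior of the gradient is carried by the polynomial $Y_k$.

We now describe the weights that are excluded when $N<2n$. Let $\bar\theta=(\bar p,\bar q)\in\mathcal P_m\times\mathcal P_{m-1}$ be a stabilizing policy of order $m$ that is *coprime*, meaning that $\bar p,\bar q$ have no common zero, including infinity. For a stable plant we allow $m=0$ and $\bar\theta=(1,0)$. Let $\bar\chi\in\mathcal P_{n+m}$ and $\bar r\in\mathcal P_{n+m-1}$ be the associated polynomials. The polynomial $\bar\chi^\sharp$ has $n+m$ zeros, all in $|z|<1$. Hence there is a unique $\eta\in\mathcal P_{n+m-1}$ with
$$\bar\chi^2\eta\equiv\bar r^\sharp\Delta\pmod{\bar\chi^\sharp},\tag{8}$$
and $\eta=0$ if and only if $\bar r=0$.

**Definition 1.** The weights $(Q,W)$ are *exceptional* if, for some such $\bar\theta$, the polynomial $\eta$ is nonzero, has degree at most $n-m-1$, and has a zero on $\mathbb T$.

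**Lemma 4 (Genericity).** For fixed $A,B,C,R,V$, the exceptional weights lie in the zero set of a nonzero polynomial in the symmetric matrices $(Q,W)$. For $n=1$, there are none.

*Proof:* Definition 1 forces $0\le m\le n-2$, which proves the last statement. Put $\Pi=\Delta\Delta^\sharp$. It belongs to the $2n$-dimensional affine space
$$\mathcal A=\{\Pi\in\mathcal P_{4n}:\ \Pi^\sharp=\Pi,\ \Pi(-1)=1\}.$$
Apply $\sharp$ to (3) for $\bar\theta$, multiply by $\Delta$, and use (8). This gives
$$\bar p^\sharp\Pi\equiv-b^\sharp\bar\chi^2\eta,\qquad \bar q^\sharp\Pi\equiv a^\sharp\bar\chi^2\eta\pmod{\bar\chi^\sharp}.\tag{9}$$
Since $\bar p^\sharp,\bar q^\sharp$ are coprime, $(\bar\theta,\eta)$ determines $\Pi$ modulo $\bar\chi^\sharp$. The difference of two solutions in $\mathcal A$ is invariant under $\sharp$. It therefore equals $\bar\chi\bar\chi^\sharp X$ with $X\in\mathcal P_{2(n-m)}$, $X^\sharp=X$ and $X(-1)=0$. Such $X$ form a space of dimension $n-m$.

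The policy $\bar\theta$ has $2m$ parameters. The nonzero members of $\mathcal P_{n-m-1}$ with a zero on $\mathbb T$ form a semialgebraic set with empty interior, hence of dimension at most $n-m-1$. So the corresponding triples $(\bar\theta,\eta,\Pi)$ satisfying (9) form a semialgebraic set of dimension at most
$$2m+(n-m-1)+(n-m)=2n-1.$$
Projection and Zariski closure do not increase semialgebraic dimension [19, Sec. 2.8]. Taking the union over $m$, we obtain a nonzero polynomial on $\mathcal A$ that vanishes at every exceptional $\Pi$.

In the variable $s$, the return difference identities [18] give
$$\Pi=\Big[a(s)a(-s)+\frac{v_B(-s)^\top Qv_B(s)}{R}\Big]\Big[a(s)a(-s)+\frac{v_C(s)Wv_C(-s)^\top}{V}\Big],\tag{10}$$
where $v_B=\operatorname{adj}(sI-A)B$ and $v_C=C\operatorname{adj}(sI-A)$. By minimality, the entries of each vector form a basis of $\mathcal P_{n-1}$. As $Q,W$ range over symmetric matrices, each bracket therefore ranges over all monic polynomials of degree $n$ in $-s^2$. Their products include all monic polynomials of degree $2n$ in $-s^2$ with real zeros. Thus the image of the polynomial map $(Q,W)\mapsto\Pi$ has interior in $\mathcal A$, and the composed polynomial is nonzero. ■

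Our main results hold under the following condition:

**(H)** $N\ge2n$, or $N\ge n$ and $(Q,W)$ is not exceptional.

Let $\mathcal B$ be the set of vectors $\theta/\|\theta\|$ for which the policy $\theta$ has a closed-loop pole on the imaginary axis.

**Lemma 5 (Gradient dominance).** Assume (H), and let $\gamma>J^*$. There is $c>0$ such that every $\theta\in\mathcal K_N$ with $J(\theta)\le\gamma$ satisfies at least one of the following:

(a) $\|\theta\|\,\|\nabla J(\theta)\|\ge c\sqrt{J(\theta)-J^*}$.

(b) $\|\theta\|\,\langle\theta,\nabla J(\theta)\rangle\ge c\sqrt{J(\theta)-J^*}$ and $\operatorname{dist}(\theta/\|\theta\|,\mathcal B)\ge c$.

In particular,
$$\|\theta\|^4\,\|\nabla J(\theta)\|^2\ge c^2\,(J(\theta)-J^*).\tag{11}$$

*Proof:* Either alternative implies (11), since $\|\theta\|\ge1$. Suppose that both fail along a sequence with $c=1/k$. Normalize the policies to unit norm, call them $\theta_k$, and pass to a subsequence with $\theta_k\to\theta$. Lemmas 2 and 3 apply, and $\ell\le N$ because $\lambda$ divides $\theta$.

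Let $\mathcal V=\{\delta:\delta\chi(-1)=0\}$. These are the directions that fix the coefficient $p_N$ of $s^N$. Let $g_k$ be the norm of $dF(\theta_k)$ on $\mathcal V$, and put $F_k=F(\theta_k)$. By scale invariance, the failure of (a) gives $F_k>0$ and $g_k=o(\sqrt{F_k})$.

**Step 1: $\|Y_k\|=O(\|r_k\|+g_k)$.** Otherwise, along a subsequence, $(\|r_k\|+g_k)/\|Y_k\|\to0$ and $Y_k/\|Y_k\|\to U\ne0$. Given a polynomial $\varphi$, define the remainders
$$\delta p_k=-b\varphi\bmod(1+z)\lambda_k,\qquad \delta q_k=a\varphi\bmod\lambda_k .$$
They converge, and they define directions in $\mathcal V$ because $\ell\le N$ and $b(-1)=0$. They satisfy $\delta\chi_k\equiv0$ and $\delta r_k\equiv\Delta\varphi$ modulo $\lambda_k$.

Use (7) with $G_k\delta\chi_k$ in the second integral, divide by $\|Y_k\|$, and take the limit. The limiting function $G\,\delta\chi/\chi$ is analytic on $\Omega$, so
$$\oint_\Gamma\frac{\tilde U\Delta\varphi}{\lambda e}\,dm=0\qquad\text{for every }\varphi.$$
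Hence $\tilde U$ vanishes at the $\ell$ zeros of $\lambda$, with multiplicity. This is impossible for $0\ne U\in\mathcal P_{\ell-1}$.

**Step 2: $r\ne0$.** By (6) and Step 1, $F_k=O(\|r_k\|(\|r_k\|+g_k))$. With (5) and $g_k=o(\sqrt{F_k})$, this shows that $\sqrt{F_k}$ and $\|r_k\|$ are comparable. Consequently $\|Y_k\|=O(\|r_k\|)$.

The linear map $\theta\mapsto r$ annihilates the policy $(s+1)^{N-n}(p^*,q^*)$, which is not in the hyperplane $\mathcal V$. Restricting the map to $\mathcal V$ therefore preserves its range. Choose $\delta_k\in\mathcal V$ with $\delta r_k=r_k$ and $\|\delta_k\|=O(\|r_k\|)$. Comparing (6) and (7) gives
$$\tfrac12\,dF(\theta_k)[\delta_k]=F_k+O(\|r_k\|^3).$$
The left side is $o(F_k)$. So $r_k$ cannot tend to zero.

**Step 3: Moving the common factor.** Pass to a subsequence with $Y_k\to Y$. Then $Z=G-Y$ is analytic on $\Omega$. The functionals $\frac12dF(\theta_k)$ converge to the functional $\mathcal L$ given by (7) without subscripts. Since $\mathcal L$ vanishes on $\mathcal V$,
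$$\mathcal L(\delta)=\beta\,\delta\chi(-1)$$
for some real $\beta$. Scale invariance gives $\mathcal L(\theta)=0$, so $\beta\ne0$ implies $\lambda(-1)=0$. Put $\lambda'=\lambda$ if $\beta=0$, and $\lambda'=\lambda/(1+z)$ otherwise.

For $\delta=\varphi\theta/\lambda$ with $\varphi\in\mathcal P_\ell$, we have $\delta r=G\,\delta\chi$. Thus
$$\oint_\Gamma\frac{\tilde ZZ\varphi}{\lambda}\,dm=\beta\,\varphi(-1)\,e(-1).\tag{12}$$
Taking multiples of $\lambda/\lambda'$ for $\varphi$ shows that $\tilde ZZ/\lambda'$ is analytic on $\Omega$.

The function $Z$ has real coefficients, so $Z$ and $\tilde Z$ vanish to the same order at each point of $\mathbb T$. Let $\lambda_+$ be obtained from $\lambda'$ by replacing each multiplicity $j$ by $\lceil j/2\rceil$, and put $\lambda_-=\lambda/\lambda_+$. Then $\tilde Z/\lambda_+$ is analytic on $\Omega$, and
$$\deg\lambda_-\le(N+1)/2.\tag{13}$$
If $\lambda_-$ divides both components of $\delta$, then $\mathcal L(\delta)=0$, because either $\beta=0$ or $\lambda_-(-1)=0$. The integral over $\Gamma$ in $\mathcal L(\delta)$ also vanishes, since its integrand is analytic. By (4),
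$$\oint_\rho\frac{\tilde G\Delta\,(p\,\delta q-q\,\delta p)}{\chi^2}\,dm=0\qquad\text{whenever }\lambda_-\mid\delta.\tag{14}$$

**Step 4: Counting conditions.** Write $\theta=d\,\bar\theta$, with $\bar\theta$ coprime of order $m$ and $d\in\mathcal P_{N-m}$. Since $\lambda\mid d$, the polynomial $\bar\chi$ divides $e$. It is therefore stable, and the zeros of $\bar\chi^\sharp$ lie in $|z|<\rho$. Scale $\bar\theta$ so that $\bar p(-1)=1$. By Step 2, the polynomial $\eta$ in (8) is nonzero.

Put $d_+=d/\lambda_-\in\mathcal P_j$, where $j=N-m-\deg\lambda_-$. It has no zero in $|z|<1$. On $\mathcal P_{m+j}\times\mathcal P_{m+j-1}$, the map $(f_1,f_2)\mapsto\bar pf_2-\bar qf_1$ has kernel $\mathcal P_j\bar\theta$. By dimension count, its range is $\mathcal P_{2m+j-1}$. Since $\tilde G=z\bar r^\sharp/\bar\chi^\sharp$, equation (14) with $\delta=\lambda_-(f_1,f_2)$ becomes
$$\oint_\rho\frac{\eta\,h}{d_+\bar\chi^\sharp}\,dz=0\qquad\text{for all }h\in\mathcal P_{2m+j-1}.\tag{15}$$
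By linearity, complex $h$ are also allowed. There are three consequences.

- If $2m+j\ge n+m$, then $h$ represents every class modulo $\bar\chi^\sharp$, and (15) forces $\eta=0$. Hence $m+j\le n-1$, that is,
$$N-\deg\lambda_-\le n-1.\tag{16}$$
- Taking $h=d_+z^i$ for $0\le i<2m$ gives $\eta/\bar\chi^\sharp=O(z^{-2m-1})$ at infinity. Hence $\deg\eta\le n-m-1$.
- If $\zeta$ is a zero of $\lambda_+$, take $h=d_+/(z-\zeta)$. The integrand is $O(z^{-2})$ at infinity, and $\zeta$ is its only possible pole outside the contour. Hence $\eta(\zeta)=0$.

**Step 5: Conclusion.** By (13) and (16), $N\le2n-1$. So the weights are not exceptional, by (H). The last two consequences then force $\lambda_+=1$, and hence $\lambda'=1$. But (16) and $N\ge n$ give $\deg\lambda_-\ge1$. Therefore $\beta\ne0$ and $\lambda=1+z$.

Each $\chi_k$ is stable and positive at $-1$, so it is positive on $[-1,1]$. It follows that $e(-1)>0$. Taking $\varphi=1$ in (12) gives $\beta e(-1)=-Z(-1)^2$, so $\beta<0$.

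For the original policies $\theta_k^\circ$, Euler's identity now gives
$$\|\theta_k^\circ\|\,\langle\theta_k^\circ,\nabla F(\theta_k^\circ)\rangle=-\frac{\partial F}{\partial p_N}(\theta_k)\to-2\beta>0 .$$
Finally, for every real pair near $\theta$, the closed-loop polynomial has exactly one zero in $\Omega$. This zero is real and close to $-1$, so it is not in $\mathbb T\setminus\{-1\}$. Thus $\operatorname{dist}(\theta,\mathcal B)>0$. Alternative (b) therefore holds for large $k$, a contradiction. ■

The exceptional weights cannot be ignored in Lemma 5, and the threshold $2n$ is within one of the best possible.

**Lemma 6 (Near sharpness).** For each $n\ge2$, there is a SISO LQG problem of order $n$ with the following property. For every $N$ with $n\le N\le2n-2$, there is a bounded sequence in $\mathcal K_N$ along which $J$ is bounded, $\nabla J\to0$, and $\liminf J>J^*$.

*Proof:* Take $a(s)=(s+1)^n$, which becomes $a=1$ in the variable $z$. Let $\Pi$ be the transform of $(a(s)a(-s)+1)^2$, so that $\Pi(0)\ne0$. Choose $b\in(1+z)^2\mathcal P_{n-1}$ with
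$$b^\sharp\cdot(z-1)^{n-1}\equiv-\Pi\pmod{z^n}.$$
Then $b^\sharp(0)\neq0$, so $a,b$ are coprime. Take a minimal realization and $R=V=1$. Let $Q=c_1c_1^\top$ and $W=c_2c_2^\top$, where $c_1^\top v_B(s)=v_C(s)c_2=1$. The standing assumptions hold because $1/a(s)$ has McMillan degree $n$, and (10) gives the prescribed $\Pi$. By (9), the zero controller has $\eta=(z-1)^{n-1}$.

Let $\lambda=(z-1)^N$ and $\theta=(\lambda,0)$. Choose $Y\in\mathcal P_{N-1}$ so that $Z=G-Y$ satisfies $\tilde Z\Delta\equiv z^{1-n}\eta$ modulo $\lambda$. With $\lambda_k=(z-1-1/k)^N$, impose the $2N$ linear conditions
$$\chi_k\equiv0\pmod{\lambda_k},\qquad r_k\equiv Y\chi_k\pmod{\lambda_k^\sharp}.$$
By (3), their limits say that $\lambda$ divides $p$ and $q$. These limiting conditions are independent, with solution space $\mathbb R\theta$. So there are solutions $\theta_k\to\theta$. For large $k$, they lie in $\mathcal C$ and have $Y_k=Y$.

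By (6) and Fatou's lemma, $F(\theta_k)$ is bounded above and away from zero. The limit of (7) is
$$\oint_\rho\frac{z^{1-n}\eta\,\delta q}{\lambda}\,dm+\oint_\Gamma\frac{z^{1-n}\eta\,\delta q}{\lambda}\,dm+\oint_\Gamma\frac{\tilde ZZ\,\delta\chi}{\lambda}\,dm .$$
The first two terms add to an integral over $|z|=1/\rho$, which vanishes by decay at infinity. The third vanishes because $\tilde ZZ$ has a zero of order $2n-2\ge N$ at $1$. Since $\lambda(-1)\ne0$, rescaling the $\theta_k$ to policies keeps them bounded. ■

## IV. GLOBAL CONVERGENCE OF GRADIENT FLOW

We return to the variable $s$. We first show that the cancellation rule is well defined. We then exclude infinitely many cancellations and escape to infinity.

**Lemma 7.** Suppose that a maximal solution of (1) in $\mathcal K_N$ ends at a finite time $T$. Then $\theta(T^-)$ exists, and (2) defines a policy $\theta(T)\in\mathcal K_N$ with $\deg\lambda\ge1$. Moreover,
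$$J(\theta(T))\le\lim_{t\uparrow T}J(\theta(t)),\qquad\|\theta(T)\|\le c_N\|\theta(T^-)\|,$$
where $c_N\geq1$ depends only on $N$.

*Proof:* Since $\dot J=-\|\dot\theta\|^2$, the Cauchy–Schwarz inequality shows that the solution has finite length. Its limit lies on $\partial\mathcal K_N$, by maximality. By Lemma 2, the factor of $\chi$ containing its imaginary zeros divides $p$ and $q$. Every common factor of $p,q$ divides $\chi$, so this factor is the $\lambda$ in (2). The new closed-loop polynomial $(s+1)^{\deg\lambda}\chi/\lambda$ is Hurwitz. The function $r/\chi$ is unchanged, so Lemma 2 gives the cost bound.

For bounded degrees, the norm of a product of polynomials is comparable to the product of their norms, by compactness. Since $\|\lambda\|\ge1$, the norm bound follows. ■

**Lemma 8.** Assume (H), and let $\gamma>J^*$. There is $M$ such that every trajectory of (1)–(2) with $J(\theta(0))\le\gamma$ has at most $M$ cancellations and satisfies $\|\theta(t)\|\le M\|\theta(0)\|$.

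*Proof:* Put $E=J-J^*$, $\vartheta=\theta/\|\theta\|$ and $\omega=\|\nabla J\|/\|\theta\|$. Along (1),
$$\|\dot\vartheta\|\le\omega,\qquad\frac{d}{dt}\log\|\theta\|\le\omega .$$
Let $I$ be the set of times at which Lemma 5(a) holds. If $E=0$, the flow is stationary. At the other times in $I$,
$$\omega\le\frac{\|\nabla J\|^2}{c\sqrt E}=-\frac2c\,\frac{d}{dt}\sqrt E .$$
Since $E$ never increases,
$$\int_I\omega\,dt\le\Lambda:=\frac2c\sqrt{\gamma-J^*}.\tag{17}$$

We claim that the $N$ arcs between any $N+1$ consecutive cancellations together contribute at least some $c'>0$ to (17), uniformly over the trajectories considered. Suppose instead that there are such blocks whose contributions tend to zero.

On each arc, $\vartheta$ ends at a point of $\mathcal B$. At distance less than $c$ from $\mathcal B$, alternative (a) must hold. Following the arc backward from its end, we see that an arc contributing less than $c$ lies entirely in this neighborhood. Its length in the variable $\vartheta$ is then at most its contribution. So these lengths tend to zero.

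Let $\vartheta_i^-$ and $\vartheta_i^+$, for $0\le i\le N$, be the normalized policies before and after the cancellations in a block. Scale the cancelled factors $\lambda_i$ to unit norm. Pass to a subsequence on which their degrees $\ell_i\ge1$ are constant and all these objects converge. In the limit,
$$\lambda_i\vartheta_i^+\ \text{ is a nonzero multiple of }\ (s+1)^{\ell_i}\vartheta_i^-,\qquad \vartheta_i^+=\vartheta_{i+1}^-\quad(i<N).$$
Each limiting $\lambda_i$ is nonzero and has only imaginary zeros, so it does not vanish at $s=-1$. The multiplicity of $-1$ as a common zero therefore rises at each of the $N+1$ steps. This is impossible for a nonzero pair of degree at most $N$, and the claim follows.

By (17), the number of cancellations is at most $M_0=N(1+\Lambda/c')$. Outside $I$, alternative (b) shows that $\|\theta\|$ is nonincreasing along (1). With Lemma 7, this gives $\|\theta(t)\|\le c_N^{M_0}\exp(\Lambda)\|\theta(0)\|$. ■

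Before stating the main theorem, we examine when cancellations occur for first-order plants. For $n=1$ and $A<0$, put
$$\mu=\frac{B^2C^2}{A^2},\qquad\kappa=\frac{QW\mu}{QW\mu+QVB^2+RWC^2+RVA^2},$$
$$\psi(\tau)=\mu(\tau-1)(2\tau-\tau^2-\kappa)-\tau^3 .$$

**Lemma 9.** Let $n=N=1$. Every trajectory has at most one cancellation.

(i) There is none if $A\ge0$, or if $A<0$ and $\psi<0$ on $[1,\infty)$. The latter inequality holds whenever $\mu\le8$.

(ii) If $A<0$ and $\psi(\tau_1)>0$ for some $\tau_1>1$, then (1) reaches the boundary in finite time from a nonempty open set of policies.

*Proof:* A cancellation requires $\lambda=s$, so $(p_0,q_0)\to(0,0)$. It also requires $\chi/\lambda=s-A$ to be Hurwitz. We may thus assume $\alpha=-A>0$. Put
$$\sigma=BCq_0/\alpha,\qquad\epsilon=p_0+\sigma,\qquad\tau=\sigma/\epsilon .$$
Then $\chi=s^2+(\alpha+p_0)s+\alpha\epsilon$, so $\epsilon>0$ on $\mathcal K_1$. In closed loop, $x=(pw-Bqv)/\chi$ and $u=-q(Cw+av)/\chi$. The formula
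$$\Big\|\frac{f_1s+f_0}{s^2+\chi_1s+\chi_0}\Big\|_{\mathcal H_2}^2=\frac{f_1^2+f_0^2/\chi_0}{2\chi_1}$$
gives, for a constant $\kappa'>0$,
$$J=\frac{QW}{2\alpha}\Big(1+\frac{H}{\kappa(\alpha+p_0)}\Big),\qquad H=\frac{\sigma^2}{\epsilon}-\kappa\sigma+\kappa'\sigma^2 .$$
A cancellation produces the zero controller, where $H=0$ and $\nabla J\ne0$. Afterward $H<0$, so Lemma 7 excludes a second cancellation.

Near the origin, rescale time by the factor $QW/(2\alpha\kappa(\alpha+p_0))$, which is bounded above and away from zero. The flow becomes
$$\dot p_0=\tau^2+\frac H{\alpha+p_0},\qquad\dot\sigma=-\mu(2\tau-\tau^2-\kappa+2\kappa'\sigma).$$
Consequently,
$$\dot\epsilon=\tau^2-\mu(2\tau-\tau^2-\kappa)+O(|\sigma|(1+|\tau|)),\qquad\epsilon\dot\tau=\psi(\tau)+O(|\sigma|(1+\tau^2)).\tag{18}$$

(i) Suppose that a trajectory reaches the origin. By Lemma 7, $H\ge0$ along it. Thus $p_0$ is nondecreasing with limit zero, so $p_0\le0$ and $\tau\ge1$. The hypothesis bounds $\psi(\tau)/\tau^3$ above by a negative constant on $[1,\infty)$. By (18), $\epsilon\dot\tau$ is eventually bounded above by a negative constant. Then $\tau$ is decreasing and bounded, $\dot\epsilon$ is bounded, and $|\frac{d}{dt}\log\epsilon|=O(-\dot\tau)$. Hence $\log\epsilon$ stays bounded, a contradiction.

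For $\xi=\tau-1\geq0$, we have $\psi=\mu\xi(1-\kappa-\xi^2)-(1+\xi)^3$. Since $\kappa>0$, the claim for $\mu\le8$ follows from
$$8\xi(1-\xi^2)-(1+\xi)^3=-(1+\xi)(3\xi-1)^2.$$

(ii) Let $\tau_2>\tau_1$ be the first point at which $\psi=-1/2$. The leading part of $\dot\epsilon$ in (18) equals $-(\tau^2+\psi)/(\tau-1)$, which is negative on $[\tau_1,\tau_2]$. For small $\epsilon_0$, consider the region $\tau_1\le\tau\le\tau_2$, $0<\epsilon\le\epsilon_0$. The flow points inward on its sides, and $\dot\epsilon$ is bounded above by a negative constant. Every trajectory in this region reaches the origin in finite time. ■

The example of [13] has $\mu=1$ and $\kappa=1/4$, so it falls under (i). Changing its input units to $B=4$, $R=16$ gives $\mu=16$, $\kappa=1/4$ and $\psi(5/4)=51/64$. Thus (1) alone does not converge globally in general, and a continuation rule is necessary.

We can now prove the main result.

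**Theorem 1.** Consider a SISO LQG problem of order $n$ under the assumptions of Section II-A. Suppose that $N\ge2n$, or that $N\ge n$ and $(Q,W)$ is not exceptional. By Lemma 4, the exceptional weights lie in a proper algebraic set, and there are none for $n=1$.

For every $\gamma>J^*$, there are $M,\bar c>0$, depending only on the problem data, $N$ and $\gamma$, such that the following statements hold for every $\theta_0\in\mathcal K_N$ with $J(\theta_0)\le\gamma$.

1. The trajectory of (1)–(2) from $\theta_0$ is defined and belongs to $\mathcal K_N$ for all $t\ge0$. It has at most $M$ cancellations, and $\|\theta(t)\|\le M\|\theta_0\|$.

2. For all $t\ge0$,
$$J(\theta(t))-J^*\le\exp\!\Big(-\frac{\bar c\,t}{\|\theta_0\|^4}\Big)\,(J(\theta_0)-J^*).$$

3. The coefficients converge exponentially to a pair $(p_\infty,q_\infty)$ with $q_\infty/p_\infty=q^*/p^*$. If $N=n$ and $p^*,q^*$ are coprime, the limit is the unique optimal policy $(p^*,q^*)$.

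4. If $n=N=1$, there is at most one cancellation. There is none if $A\ge0$ or $B^2C^2\le8A^2$.

*Proof:* Lemmas 7 and 8 give statement 1, because the arc after the last cancellation cannot end in finite time.

Put $E=J-J^*$. On each arc, (11) gives
$$\dot E=-\|\nabla J\|^2\le-\frac{c^2}{M^4\|\theta_0\|^4}\,E .$$
Cancellations do not increase $E$. This proves statement 2 with $\bar c=c^2/M^4$.

After the last cancellation, and while $E>0$, inequality (11) also gives
$$\|\dot\theta\|\le-\frac{2M^2\|\theta_0\|^2}{c}\,\frac{d}{dt}\sqrt E .$$
Thus $\theta(t)$ has a limit, at distance $O(\sqrt{E(t)})$. By (5), the limit satisfies $r=0$, which means $q_\infty/p_\infty=q^*/p^*$. If $N=n$ and $p^*,q^*$ are coprime, the only policy with this transfer function is $(p^*,q^*)$. This proves statement 3.

Statement 4 follows from Lemma 9. ■

For $A=-1$ and $B=C=Q=R=W=V=1$, Theorem 1 with $N=1$ gives [13, Theorem 1] together with an exponential rate.

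## V. CONCLUSION

For SISO LQG control in controllable canonical form, the cost can stay bounded at the stability boundary only through pole–zero cancellation. We proved gradient dominance up to this boundary, at every order $N\ge n$ for generic weights and at every order $N\ge2n$ for all weights. In these cases the gradient flow, continued through finitely many cancellations, converges exponentially to the optimal transfer function from every stabilizing controller.

The constants come from compactness arguments and are not explicit. When $N$ exceeds the minimal order of the optimal controller, the limiting pair has a common factor, and we do not exclude imaginary zeros in that factor. Convergence for exceptional weights with $n\le N<2n$, finite step sizes, and multivariable plants are not covered by our results.
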